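# Probably Correct Nearest Neighbor Searching in Logarithmic Time with Regular Split Trees

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $S$ be a set of $n$ points in Euclidean space $\mathbb R^d$. In *nearest neighbor searching* one stores $S$ so that the point of $S$ closest to a query $q$ can be reported quickly. For large $n$ the structure should occupy linear space, and for large $d$ no such structure is known to improve much on a scan in the worst case. Real data often has most of its variance in a few directions, and it is natural to ask how much this helps.

Maneewongvatana and Mount [12] studied this question for the *overlapped split tree*. In their analysis data and queries come from the same distribution, training queries are available, and the search may miss the nearest neighbor with probability $p_f$. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the covariance eigenvalues of the distribution in a cell of the tree. For $\gamma>0$, the cell's *pseudo-dimension* is the least $\hat d\ge1$ with $\sum_{i>\hat d}\sigma_i^2\le\gamma^2\sigma_1^2$. Their theorem assumes a lower density bound and an upper density bound, the latter with constant $c_2$. It states that if
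$$\gamma\le \frac{b^{1.5}}{4\sqrt3\,c_2},$$
then at a sufficiently large node the search visits both children or errs with probability at most $b$. Applied at every node, this leads through a recurrence to query time $O(dn^{\lg(1+b)})$.

Later logarithmic bounds for exact search rest on doubling or packing conditions. They include Clarkson's structures [5], one of which also uses training queries, and cover trees [4]. For doubling measures of dimension $k$ and constant $p_f$, the trees of Dasgupta and Sinha [7] use linear space and $O(k)^k+O(\log n)$ vector operations. For the uniform distribution on a $k$-cube, Bazzani and Dasgupta [3] show that a kd-tree inspects $2^{O(k)}\log n$ points.

Less is known from eigenvalues. They control how fast cells shrink [6, 15], but those papers give no guarantee of finding the nearest neighbor. Abdullah et al. [1] treat a subspace with Gaussian noise, assuming a gap between the nearest point and the others. In a different direction, Khanna et al. [8] obtain query time $o(dn)$ when a perfect halfspace tree exists and the marginals are Gaussian-like.

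We show that the hypotheses behind the polynomial query time of [12] already allow logarithmic query time, and that neither a small $\gamma$ nor the lower density bound is needed. Roughly, we call a node *$\rho$-regular* if its total variance is at most $\rho$ times the square of its spread across the cut. The nodes considered in [12] are regular with $\rho=\max\{1,c_2^2(\hat d+\gamma^2)\}$. Our results are as follows.

- **Query time (Theorem 3, the main result).** Suppose that all nodes expected to hold more than $n_*$ points are $\rho$-regular. With a new placement of the data and a new search rule, space $O(dn)$ and $O(n/p_f)$ training points give failure probability at most $p_f$ and worst-case query time
$$O\big(d\log n+d\,n_*(2/p_f)^{C\rho}\big),$$
where $C$ is an absolute constant.
- **Optimality (Theorem 4).** For large $\rho$, small $p_f$ and sufficiently large $d$, any algorithm that reads the query through inner products needs $p_f^{-\Omega(\rho)}$ of them on some regular instance, even with unlimited space.
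- **Overlap (Theorems 1 and 2).** With hypotheses at one node only, shifting the cut replaces $b^{1.5}$ by $b$ and removes the lower density bound. With regularity throughout the subtree, $b$ decays polynomially in the size of the node, for every $\gamma$.

For constant $p_f$ and any log-concave distribution on a $k$-flat, the cube included, we obtain $2^{O(k)}+O(\log n)$ vector operations. The analysis also covers full-dimensional log-concave distributions with decaying eigenvalues, with no dependence on $d$ beyond the cost of a vector operation. Regularity and doubling are different hypotheses, and the bounds quoted from [3, 4, 7] do not require a random query, whereas ours do. As in the analysis of [12], we choose cuts from the distribution itself and do not study the error of estimating them. We have not optimized constants or preprocessing time.

## 2 Overlapped Split Tree

Let $\mu$ be a distribution on $\mathbb R^d$ with finite second moment. The $n$ data points $S$, the training points $T$ and the query $q$ are independent samples from $\mu$, and probabilities are taken over all of them. Write $r(x)$ for the distance from $x$ to $S$, and break ties between nearest neighbors by index. Arithmetic operations have unit cost.

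A *split tree* is a binary space partition that depends only on $\mu$ and $n$. We identify a node $\delta$ with its cell. Let $\mu_\delta$ be $\mu$ conditioned on $\delta$, let $V_\delta$ be the trace of its covariance matrix, and call $m_\delta=n\mu(\delta)$ the *occupancy*. Each node with $m_\delta>1$ is cut by a hyperplane $H_\delta$. The cut is *balanced*, meaning that each child gets at least a quarter of the node's mass. Such trees exist whenever $\mu$ has no atoms.

Each internal node also stores a *width* $w_\delta>0$. For $\rho\ge1$, the node is **$\rho$-regular** if

- **(R1)** $\mu_\delta\{x:\operatorname{dist}(x,H_\delta)\le s\}\le s/w_\delta$ for all $s>0$, and
- **(R2)** $V_\delta\le\rho w_\delta^2$.

The tree of [12] cuts at the median of the first principal coordinate. Its upper density bound is (R1) with $w_\delta=\sigma_1/c_2$. (In [12] that coordinate is centered at the mean. We read the bound as centered at the median, where the cut is.) Since $V_\delta\le(\hat d+\gamma^2)\sigma_1^2$, we get the value of $\rho$ stated above. If the cut may be shifted, no density assumption is needed for (R1).

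**Lemma 1.** *Suppose that the projection of $\mu_\delta$ on a unit vector $u$ has interquartile range $W>0$. Then some balanced cut orthogonal to $u$ satisfies (R1) with $w_\delta=W/5$.*

*Proof.* This is the Hardy–Littlewood maximal inequality. Let $\nu$ be the projected measure, and let $E$ be the open set of $\tau$ such that $\nu((\tau-s,\tau+s))>5s/W$ for some $s>0$. A compact subset of $E$ is covered by finitely many such intervals, which can be thinned so that no point lies in three. Their total length is then at most $2\cdot 2W/5$. So $E$ has length at most $4W/5$, and some $\tau$ strictly between the quartiles lies outside $E$. Cut there. ∎

Thus regularity asks only for a direction whose interquartile range is at least $5\sqrt{V_\delta/\rho}$.

We now describe the data structure. Its inputs are a split tree and parameters $\rho\ge1$, $n_*\ge1$ and $0<p_f<1$. Put
$$\beta=\frac1{17\rho},\qquad \theta=\frac{p_f}{1003},\qquad \ell=\max\{n_*,\,4\ln(1/\theta)\},$$
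$$n_0=\ell\,\theta^{-3/\beta},\qquad B=\lceil 2n_0/\theta^2\rceil,\qquad |T|=\lceil n/\theta\rceil .$$
If $n\le n_0$ we scan $S$. Otherwise, call a node *upper* if $m_\delta>n_0$. A child of an upper node that is not itself upper is a *bucket*. Only upper nodes and buckets are stored. Each upper node has a *toll* $a_\delta$ and a *margin* $s_\delta$, given by
$$\varepsilon_\delta=(n_0/m_\delta)^{\beta/4},\qquad a_\delta=\ln(1/\varepsilon_\delta),\qquad s_\delta=\theta\varepsilon_\delta w_\delta .$$

**Placing the data.** An upper node $\delta$ containing a point $x$ is *bad for $x$* if
$$\operatorname{dist}(x,H_\delta)<s_\delta\qquad\text{or}\qquad a_\delta\,r(x)^2>\rho s_\delta^2 .$$
The point $x$ is *usable* if the tolls of its bad nodes sum to at most $\rho$. A training point is *eligible* if it is usable and its bucket contains at most $B$ training points.

For each $p\in S$, consider the eligible training points whose nearest neighbor is $p$, and let $t(p)$ be one farthest from $p$. We store $p$ in the bucket containing $t(p)$. If there is no such training point, $p$ is left out. Each data point is stored at most once, and each bucket holds at most $B$ of them.

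The reason for this rule is that the nearest neighbor of a typical query need not be a typical point of $\mu$, so its own position in the tree may be hard to find. Sample queries have been used before to decide where copies of data points are stored [10].

**Answering a query.** The search carries a *probe* $y$, initially $q$, and a budget, initially $5\rho$. At an upper node $\delta$, the *near* child is the one on the same side of $H_\delta$ as $y$, and the other is the *far* child. The search makes the following recursive calls, each with its own copy of the probe and budget.

1. Visit the near child, with probe and budget unchanged.
2. If the budget is at least $a_\delta$, pay $a_\delta$ and visit the far child with the probe unchanged.
3. If the budget is at least $a_\delta$, pay $a_\delta$ and visit the far child with the probe *pushed*. That is, $y$ is replaced by the closest point that lies on the far side of $H_\delta$ at distance at least $s_\delta$ from it.

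Every bucket reached is scanned, and the scanned point closest to $q$ is returned. If there is none, the search fails. As in [12], the sets of queries that reach two siblings overlap. Here the overlap is rationed along the whole path.

## 3 Theoretical Analysis

We begin with the event bounded in [12]. For $q\sim\mu_\delta$, let $r_\delta(q)$ be the distance from $q$ to $S\cap\delta$, which is infinite if that set is empty. Say that $q$ has a *conflict* at $\delta$ if $\operatorname{dist}(q,H_\delta)\le r_\delta(q)$. Without a conflict, the nearest point of $S\cap\delta$ lies in the child containing $q$, and ordinary backtracking does not enter the other child. A bound on conflicts therefore bounds both double visits and errors caused by the cut.

### 3.1 Overlap at a Single Node

**Theorem 1.** *Let $0<b\le1$, and let $\hat d$ be the pseudo-dimension of $\mu_\delta$ for some*
$$\gamma\le\frac{b}{4\sqrt3\,c_2}.$$
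*Suppose that the first principal coordinate has interquartile range $W\ge\sigma_1/(2c_2)>0$, and that*
$$m_\delta\ge n_b:=\frac{18}{b}\Big(2+\frac{620\,c_2\hat d}{b^{1.5}}\Big)^{\hat d}.$$
*Then some balanced cut orthogonal to the first eigenvector has conflict probability at most $b$.*

The upper density bound implies the hypothesis on $W$, because at least half the mass lies within $W$ of the median.

*Proof.* Write $k=\hat d$ and $\zeta=b/(72c_2)$. Partition $\delta$ into classes by a grid of side $\zeta\sigma_1/\sqrt k$ in the first $k$ principal coordinates. Let $F$ be the event that the class of $q$ contains a data point.

By Markov's inequality, these $k$ coordinates lie within distance $\sigma_1\sqrt{18k/b}$ of their mean with probability at least $1-b/18$. This ball meets at most $bn_b/18$ grid boxes. A class of $\mu_\delta$-mass $v$ contains $q$ and no data point with probability at most $ve^{-m_\delta v}\le1/m_\delta$. Hence $\Pr[\bar F]\le b/9$.

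Given $F$ and the class of $q$, the query and the first data point in that class are independent samples from the class. The first $k$ coordinates contribute at most $\zeta^2\sigma_1^2$ to their squared distance. The other coordinates contribute, in expectation, twice their variance within the class. Averaged over classes, this is at most $2\gamma^2\sigma_1^2$. So
$$E[r_\delta(q)\mathbf 1_F]\le(\sqrt2\gamma+\zeta)\sigma_1 .$$

Place the cut uniformly at random between the quartiles. For fixed $q$ and $S$, it causes a conflict with probability at most $2r_\delta(q)/W$. The average conflict probability is thus at most
$$\frac b9+4c_2(\sqrt2\gamma+\zeta)\le\Big(\frac19+\sqrt{\frac23}+\frac1{18}\Big)b<b,$$
and some cut does at least as well as the average. ∎

For conflicts, the linear dependence on $\gamma$ is best possible. Take $\gamma\le1$ and a Gaussian with covariance $\operatorname{diag}(1,\gamma^2/D,\dots,\gamma^2/D)$ in dimension $D+1$. For fixed $n$, we have $r(q)>\gamma$ with probability tending to one as $D\to\infty$. Every balanced hyperplane has mass $\Omega(\gamma)$ within distance $\gamma$ of it. Further progress must therefore use the descendants of a node.

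### 3.2 Overlap Above a Regular Subtree

In the next lemma, the variance decrement (1) follows the argument of Dasgupta and Freund [6] and Verma et al. [15].

**Lemma 2.** *Let $1\le h<m_\delta$ and $q\sim\mu_\delta$. Let $\omega$ be the first node on the path of $q$ with occupancy at most $h$. Let $F$ be the event that $\omega$ contains a data point. Let $G_\delta$ be the event that all nodes on the path from $\delta$ to $\omega$, excluding $\omega$, are $\rho$-regular. Then*
$$\Pr[\bar F]\le e^{-h/4},\qquad E\big[r_\delta(q)^2\,\mathbf 1_{F\cap G_\delta}\big]\le2\rho w_\delta^2\,(h/m_\delta)^\beta .$$

*Proof.* The first bound holds because $m_\omega>h/4$.

Consider a regular node with variance $V$ and width $w$. Let its children have relative masses $\pi_0,\pi_1$ and variances $V_0,V_1$. Let $Y$ be the signed distance to the cut. By (R1), $E|Y|\ge\int_0^w(1-s/w)\,ds=w/2$. The means of $Y$ in the two children differ by at least $E|Y|/\max_i\pi_i$. By the law of total variance,
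$$V-\pi_0V_0-\pi_1V_1\ \ge\ \frac{\pi_0\pi_1}{\max_i\pi_i^2}\cdot\frac{w^2}4\ \ge\ \frac{w^2}{12}\ \ge\ \frac V{12\rho}.\tag{1}$$

We claim that $E[V_\omega\mathbf 1_{G_\delta}]\le V_\delta(h/m_\delta)^\beta$, and use induction upward from the nodes $\omega$. At such a node the claim holds because $m_\omega\le h$. At a higher node that is not regular, the left side is zero. At a regular node, each child has occupancy at least $m_\delta/4$. The induction hypothesis and (1) then bound the left side by
$$4^\beta\Big(1-\frac1{12\rho}\Big)V_\delta(h/m_\delta)^\beta .$$
Since $4^\beta\le e^{1/(12\rho)}$, the claim follows.

Given $\omega$ and $F$, the query and the first data point in $\omega$ are independent samples from $\mu_\omega$. Their expected squared distance is $2V_\omega$. The second bound now follows from the claim and (R2) if $\delta$ is regular, and is trivial otherwise. ∎

**Theorem 2.** *Let $m_\delta>n_*\ge1$. Suppose that every node of occupancy greater than $n_*$ in the subtree rooted at $\delta$ is $\rho$-regular. Then the conflict probability at $\delta$ is at most*
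$$5\rho^{1/3}(n_*/m_\delta)^{1/(102\rho)}.$$

*Proof.* Apply Lemma 2 with $h=\sqrt{n_*m_\delta}$, and put
$$s=\big(\rho(h/m_\delta)^\beta\big)^{1/3}=\rho^{1/3}(n_*/m_\delta)^{1/(102\rho)}.$$
A conflict implies one of three events.

- $F$ fails. This has probability at most $e^{-h/4}\le2/h\le2s$.
- $\operatorname{dist}(q,H_\delta)\le sw_\delta$. By (R1), this has probability at most $s$.
- $F$ holds and $r_\delta(q)>sw_\delta$. By Markov's inequality, this has probability at most $2s^3/s^2=2s$. ∎

The exponent has the right order. For the uniform distribution on $[0,1]^k$, bisecting the coordinates in turn gives $\rho=\max\{1,k/3\}$. Put $x=(2n)^{-1/k}/2$. A ball of radius $x$ is empty with probability at least $1/2$, so the conflict probability at the root is at least $x$.

### 3.3 Query Time and Failure Probability

We do not use the recurrence of [12], because a query that enters a node from outside its cell is not distributed as $\mu_\delta$. Summing Theorem 2 along the path of $q$ avoids this difficulty, but it requires buckets of size $\rho^{O(\rho)}$ even for constant $p_f$. The structure of Section 2 reduces this to $2^{O(\rho)}$.

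**Theorem 3.** *Take any split tree for $\mu$, and let $\rho\ge1$, $n_*\ge1$ and $0<p_f<1$. The structure of Section 2 uses space $O(dn)$ and $O(n/p_f)$ training points. It processes every query in time*
$$O\big(d\log n+d\,n_*(2/p_f)^{C\rho}\big),$$
*where $C$ is an absolute constant.*

*Let $\eta$ be the probability that the path of a sample from $\mu$ contains a node of occupancy greater than $n_*$ that is not $\rho$-regular. For $q\sim\mu$, the search returns a nearest neighbor with probability at least $1-p_f-\eta$.*

The potential argument in the proof is that of the perceptron mistake bound [13]. Bounding the number of buckets probed by the information needed to locate the answer is an idea of Panigrahy [14].

*Proof.* Number the upper nodes of any path from the bottom, starting at zero. The $i$th has occupancy at least $n_0(4/3)^i$. Hence, along every path,
$$\sum\sqrt{\varepsilon_\delta}\ \le\ \frac1{1-(3/4)^{\beta/8}}\ \le\ 1+\frac{8}{\beta\ln(4/3)}\ \le\ 500\rho .$$
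Both $\varepsilon$ and $\varepsilon\ln(1/\varepsilon)$ are at most $\sqrt\varepsilon$ on $(0,1)$, so
$$\sum\varepsilon_\delta\le500\rho,\qquad\sum a_\delta\varepsilon_\delta\le500\rho.\tag{2}$$

*Space and time.* Every bucket has occupancy greater than $n_0/4$. So there are $O(n/n_0)$ stored nodes, each of size $O(d)$.

A *run* is a sequence of choices among calls 1–3 that leads from the root to a bucket. Ignore the budget for a moment, and make these choices at random with probabilities proportional to $1,\varepsilon_\delta,\varepsilon_\delta$. By (2), any given run of total toll at most $5\rho$ has probability at least
$$e^{-5\rho}\prod(1+2\varepsilon_\delta)^{-1}\ge e^{-1005\rho}.$$
So the search performs at most $e^{1005\rho}$ runs. Every call belongs to one of them, since call 1 is free.

The search cannot branch until $a_\delta\le5\rho$, that is, until $m_\delta\le n_0e^{340\rho^2}$. Up to that point it follows one path of length $O(\log n)$. Each run then takes $O(\rho^2)$ further steps and scans at most $B$ points. The time is
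$$O\big(d\log n+d\,e^{1005\rho}(\rho^2+B)\big).$$
Since $B=O(\ell\,\theta^{-51\rho-2})$, this has the stated form.

*A sufficient condition for success.* Let $p$ be the nearest neighbor of $q$. Suppose that $t=t(p)$ exists and $r(t)\ge r(q)$. We show that the search reaches the bucket of $t$, where $p$ is stored. Note that $\|q-t\|\le r(q)+r(t)\le2r(t)$. If $r(t)=0$, then $q=t$ and call 1 suffices. So assume $r(t)>0$.

Consider the following run along the path of $t$. Use call 1 when $t$ is in the near child. Otherwise use call 2 if the node is bad for $t$, and call 3 if it is not. Since $t$ is usable, the calls of type 2 cost at most $\rho$ in total.

A call of type 3 projects the probe $y$ onto a halfspace. This halfspace contains $t$, because the node is not bad for $t$. The probe moves by at least $s_\delta$, so the new probe $y'$ satisfies
$$\|y'-t\|^2\le\|y-t\|^2-\|y-y'\|^2\le\|y-t\|^2-s_\delta^2 .$$
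No other call moves the probe. Summing over the calls of type 3 gives $\sum s_\delta^2\le4r(t)^2$. At each of these nodes $a_\delta\le\rho s_\delta^2/r(t)^2$, so these calls cost at most $4\rho$. The run is within budget.

*Most points are usable.* Let $x\sim\mu$ be independent of $S$. Let $G$ be the event that all nodes of occupancy greater than $n_*$ on its path are regular. Let $F$ be the event of Lemma 2 for $x$, with $h=\ell$. Then $\Pr[\bar G]=\eta$ and $\Pr[\bar F]\le\theta$.

Fix a regular upper node $\delta$ and condition on $x\in\delta$. Then $G$ implies $G_\delta$, and $r(x)\le r_\delta(x)$. Also $(\ell/m_\delta)^\beta=\theta^3\varepsilon_\delta^4$. By (R1), Lemma 2 and Markov's inequality,
$$\Pr[\delta\text{ is bad for }x,\ F,\ G\mid x\in\delta]\ \le\ \theta\varepsilon_\delta+\frac{a_\delta\cdot2\rho w_\delta^2\,\theta^3\varepsilon_\delta^4}{\rho\,\theta^2\varepsilon_\delta^2w_\delta^2}\ \le\ 2\theta\varepsilon_\delta,$$
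where the last step uses $a_\delta\varepsilon_\delta\le1/e$. If $\delta$ is not regular, the left side is zero.

Multiply by $a_\delta\mu(\delta)$ and sum over all upper nodes. By (2),
$$E\Big[\mathbf 1_{F\cap G}\sum_{\delta\text{ bad for }x}a_\delta\Big]\le2\theta\,E\Big[\sum_{\text{upper }\delta\ni x}a_\delta\varepsilon_\delta\Big]\le1000\,\theta\rho .$$
By Markov's inequality, $x$ is not usable with probability at most $\eta+1001\theta$.

*The training set suffices.* Given $S$, the points of $U=T\cup\{q\}$ are exchangeable. Call a point of $U$ *good* if it is usable and its bucket contains at most $B$ points of $U$. The expected number of training points in the bucket of $q$ is at most $|T|n_0/n\le2n_0/\theta$. This number is therefore at least $B$ with probability at most $\theta$. So $q$ is good with probability at least $1-\eta-1002\theta$.

Call a good point *extreme* if its value of $r$ is strictly larger than that of every other good point with the same nearest neighbor. At most $n$ points are extreme. By exchangeability, $q$ is extreme with probability at most $n/(|T|+1)\le\theta$.

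If $q$ is good and not extreme, some good training point has the same nearest neighbor $p$ and is at least as far from it. Good training points are eligible, so $t(p)$ exists and $r(t(p))\ge r(q)$. The search then succeeds. The failure probability is at most $\eta+1003\theta=\eta+p_f$. ∎

## 4 Examples and Limits

### 4.1 Eigenvalues of Log-Concave Distributions

For log-concave distributions, regularity can be deduced from the eigenvalues at the root. We use two published facts.

- A log-concave density on the line with variance $\sigma^2$ is at most $1/\sigma$ [11].
- By the slicing theorem [9], in its standard form for densities, a log-concave density on $\mathbb R^k$ with covariance $A$ is at most $L^k/\sqrt{\det A}$, where $L$ is an absolute constant.

Cut every node at the median of its first principal coordinate, whose variance we denote by $\sigma_\delta^2$. Cells are convex, so $\mu_\delta$ and its marginals are log-concave. Thus (R1) holds with $w_\delta=\sigma_\delta/2$. If $\mu$ lies on a $k$-flat, Theorem 3 applies with $\rho=4k$, $n_*=1$ and $\eta=0$. More generally, we have the following.

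**Corollary 1.** *Let $\mu$ have a log-concave density on $\mathbb R^d$, with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $1\le k\le d$ satisfy*
$$\sum_{i>k}\lambda_i\le k\Lambda,\qquad\text{where }\ \Lambda=(\lambda_1\cdots\lambda_k/n^2)^{1/k}.$$
*Then failure probability $2p_f$ is achieved with space $O(dn)$ and query time $O(d\log n+dK^k)$, where $K$ depends only on $p_f$.*

*Proof.* In centered principal coordinates write $x=(y,z)$, with $y\in\mathbb R^k$. If $m_\delta>1$, then $\mu_\delta\le n\mu$. So the density of $y$ under $\mu_\delta$ is at most $(L^2/\Lambda)^{k/2}$. At least half of this marginal lies in a ball of radius $\sqrt{2k}\,\sigma_\delta$, whose volume is at most $(4\pi e\sigma_\delta^2)^{k/2}$. It follows that $\Lambda\le16\pi eL^2\sigma_\delta^2$.

Along the path of a random point, $E[\|z\|^2\mid\delta]$ is a nonnegative martingale with mean at most $k\Lambda$. By Doob's inequality, it stays at most $k\Lambda/p_f$ with probability at least $1-p_f$. On such a path, every internal node has
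$$V_\delta\le k\sigma_\delta^2+k\Lambda/p_f=O(k/p_f)\,w_\delta^2 .$$
Apply Theorem 3 with $\rho=O(k/p_f)$, $n_*=1$ and $\eta\le p_f$. ∎

For example, fix $p_f$. If $\lambda_i=2^{-i}$, then $k=O(\sqrt{\log n})$ suffices and the query time is $d\,2^{O(\sqrt{\log n})}$. If $\lambda_i=i^{-\alpha}$ with $\alpha\ge2$, the tail is at most $k^{1-\alpha}$, and $k!\le(3k/4)^k$ for $k\ge2$. So $k=\max\{2,\lceil7\ln n/\alpha\rceil\}$ suffices, or $k=d$ if that is smaller. The query time is $O(d\log n+dn^{O(1/\alpha)})$. In both cases the support has doubling dimension $\Omega(d)$.

### 4.2 A Lower Bound

Our search reads $q$ only through inner products with vectors that it chooses. Indeed, the probe is always $q$ plus a known vector, and scanning a bucket amounts to minimizing $\|p\|^2-2\langle p,q\rangle$. In this model the second term of Theorem 3, for $n_*=1$, is optimal up to the constant in the exponent, among bounds on the number of inner products that hold for every $d$. We need a lemma in the spirit of lower bounds for adaptive sensing [2].

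**Lemma 3.** *Let $Z$ be a standard Gaussian vector in $\mathbb R^D$. Suppose that an algorithm takes $t<D$ adaptively chosen inner products with $Z$ and then names an index $J$. For $\lambda\ge1$,*
$$\Pr[Z_J\ge\lambda]\le(t+1)e^{-(\lambda-1)^2/2}.$$

*Proof.* Fix the algorithm's random choices, and append the coordinate vector $e_J$ as a last measurement. By orthogonalizing and padding, we may take the measurement vectors $v_1,\dots,v_{t+1}$ to be orthonormal, with $e_J$ in their span. Each is determined by the earlier answers, and the answers $\xi_i=\langle v_i,Z\rangle$ are independent standard Gaussians. Put $M_j=\sum_i\xi_i\langle v_i,e_j\rangle$, so that $Z_J=M_J$.

Realize the $\xi_i$ as unit-time increments of a Brownian motion. Then $M_j$ is the final value of a continuous martingale starting at zero, with quadratic variation $Q_j=\sum_i\langle v_i,e_j\rangle^2\le1$. By Doob's inequality it reaches $1$ with probability at most $E[Q_j]$. From that stopping time, it rises by a further $\lambda-1$ with conditional probability at most $e^{-(\lambda-1)^2/2}$, by the exponential martingale inequality. Sum over $j$, using $\sum_jQ_j=t+1$. ∎

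**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $\rho\ge1/c$ and $0<p_f\le c$, there are $n$, $d$ and a distribution $\mu$ on $\mathbb R^d$ such that:*

1. *$\mu$ has a split tree whose internal nodes are all $\rho$-regular.*
2. *Suppose that an algorithm knows $\mu$ and $S$, reads $q$ through at most $t$ adaptive inner products, and fails with probability at most $p_f$. Then $t\ge p_f^{-c\rho}$.*

*Proof.* As in Williams's reduction for all nearest neighbors [16], we create queries that are closer to a designated set of points than to each other.

Let $k=\lfloor\rho/128\rfloor\ge4$ and $\varphi=4p_f$. Let $j$ be the largest integer with $4^{1-j}\ge\varphi$, and put $n=2^{kj}>\varphi^{-k/2}$. The integer $D$ will be chosen last, and $d=2k+2+D$. Independently draw $y$ uniform in $[0,1]^k$, an index $I$ uniform in $\{1,\dots,D\}$, and $g=\sqrt{9k/D}\,Z$ with $Z$ standard Gaussian in $\mathbb R^D$. A sample from $\mu$ has one of three types, chosen independently of these.

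| Type | Probability | Point |
|---|---|---|
| core | $1-2\varphi$ | $(y,\ 0,\ 0,\ 0,\ 0)$ |
| A | $\varphi$ | $(y,\ y,\ \sqrt{2k-2\lVert y\rVert^2},\ 3\sqrt k,\ e_I)$ |
| B | $\varphi$ | $(y,\ -y,\ 0,\ 3\sqrt k,\ g)$ |

Build the tree by bisecting the first $k$ coordinates in turn. At a node of occupancy greater than one, the side being cut is a longest side, and its length $s$ satisfies $s^2\ge4^{1-j}\ge\varphi$. Condition (R1) holds with $w_\delta=s/2$. Given $y$, the remaining coordinates have second moment at most $12k$ for type A and $19k$ for type B. Hence
$$V_\delta\le ks^2/12+31k\varphi\le128k\,w_\delta^2,$$
which proves the first assertion.

Now condition on the query having type B, with parameters $y$ and $g=\sqrt{9k/D}\,Z$. The conditional failure probability is at most $1/4$. As $D\to\infty$, the following all hold with probability tending to one:

- the type A data points have distinct indices;
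- every coordinate of $g$ has absolute value at most $1$;
- the Gaussian part $g'$ of every type B data point satisfies $\|g'\|^2\ge9k-1$ and $\langle g,g'\rangle\le1$.

Subtract $\|g\|^2$ from each squared distance to the query. For a type A point with index $I$, the result is
$$2\|y\|^2+2k+1-2g_I\le4k+3 .$$
For a core point it is at least $9k$, and for a type B point at least $9k-3$. So the nearest neighbor is the type A data point with the largest $Z_I$, provided that there is a type A data point.

Put $N=\varphi^{-k/4}/2$, which is large when $c$ is small. The number of type A data points is binomial with mean $n\varphi\ge2N$, so it is at least $N$ with probability close to one. Likewise, the maximum of $N$ or more independent standard Gaussians exceeds $\sqrt{\ln N}$ with probability close to one. Choose $c$ small and then $D>N+1$ large, so that all the exceptional events together have probability at most $1/4$.

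With probability at least $1/2$, the algorithm therefore names an index $J$ with $Z_J\ge\sqrt{\ln N}$. Given $S$ and $y$, each inner product with $q$ reveals only one inner product with $Z$. Either $t\ge D>N$, or Lemma 3 gives
$$t+1\ \ge\ \tfrac12\,e^{(\sqrt{\ln N}-1)^2/2}\ \ge\ \tfrac12N^{1/3}.$$
Since $N=(4p_f)^{-k/4}/2$ and $k\ge\rho/256$, in both cases $t\ge p_f^{-c\rho}$ when $c$ is small enough. ∎

In this example $\log n=O(\rho\log(1/p_f))$, so the logarithmic term of Theorem 3 cannot account for the lower bound.
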